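# Limit shape and optimality of adaptive consensus weights under persistent matched disturbances on undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistent disturbances can make the weights of the standard edge-based adaptive consensus protocol diverge. This paper determines where they go and what cost is incurred. The agents are identical, linear and stabilizable, the graph is fixed, connected and undirected, measurements are exact, and disturbances enter with the inputs. Suppose first that the disturbance is a limit in mean power of bounded Lipschitz signals. If it excites every cut of the graph, then the weights are asymptotically within a factor $4/3$ of the best weights of the same Euclidean norm chosen in hindsight, for a quadratic disagreement criterion. If it has a time-averaged covariance, then the weights divided by $t^{1/3}$ converge to an exactly optimal design. For uncorrelated disturbances of equal power, this design minimizes the total effective resistance and, asymptotically, the all-pairs $H_2$ cost. For white or fractional noise with Hurst index $H$ that excites every cut, the weights divided by $t^{1/(1+2H)}$ converge almost surely to a deterministic limit, and the leading term of the cost is found. For independent identically distributed white noises, this limit maximizes the weighted number of spanning trees among weights of the same norm.

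## 1. Introduction

The coupling gain that a linear multiagent system needs for consensus depends on the spectrum of its graph, which no single agent knows. A standard remedy is to let each link increase its own weight at a rate equal to the squared error across it. This rule was studied for synchronization by DeLellis et al. [2] and for general linear agents by Li et al. [3]. On a connected undirected graph without disturbances, it yields consensus and convergent weights.

Consensus alone says little about performance. Xi et al. [1] attached to this rule a quadratic cost over all pairs of agents, with the aim of regulating a global index through local interactions. They named the obstacle: the values reached by the adaptive weights are not known. Their cost bound assumes bounded weights and contains an integral along the closed-loop trajectory. For constant weights, performance is much better understood. The all-pairs cost of first-order agents is proportional to the total effective resistance [7, 8], which can be minimized by centralized convex programming [7]. Distributed schemes that optimize spectral criteria use additional estimation layers [9].

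Persistent disturbances make the difficulty sharper, because the weights then diverge. This parameter drift is regarded as a defect, to be suppressed by leakage or dead zones [4, 5, 17]. The stochastic analysis in [6] concerns multiplicative noise, whose effect on the disagreement vanishes at consensus. Three questions remain. (i) How do drifting weights distribute themselves over the graph? (ii) What cost does the protocol incur? (iii) How do these weights compare with those of a designer who knows the graph and the disturbance?

This paper answers the three questions for the leaderless protocol of [1], with no change to the protocol, on fixed connected undirected graphs with matched disturbances. The main finding is that the drift solves a global design problem with a Euclidean budget on the weights.

Consider first disturbances that are regular in the sense of Definition 1. If the disturbance excites every cut, the design problem is solved asymptotically within a factor $4/3$ on every graph (Theorem 1). If it has a covariance, the problem is solved exactly (Theorem 2). For uncorrelated disturbances of equal power, the weights become optimal for the impulse-response version of the cost of [1] (Corollary 1). Under stronger uniformity assumptions, a small leakage keeps the weights bounded and close to the same shape (Theorem 3). White and fractional noises that excite every cut give other growth exponents and other limit shapes (Theorem 4 and Corollary 2).

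These results differ from the closest earlier work in three respects.

1. The robust protocols in [4, 5] come with upper bounds on the error, whereas here the leading terms of the weights and the cost are identified. Shafi and Arcak [10] observed that adaptation favors bottleneck links, and the limit shapes quantify this effect.
2. Local adaptation is known to optimize models of biological transport networks [11, 12]. Those models include a decay term and assume that flows equilibrate instantly. Here the agents may be unstable and of any order, and no separation of time scales is assumed.
3. Theorem 1 needs no statistical model of the disturbance.

Several ideas are borrowed. Lemma 2 rests on the monotonicity of saddle-point dynamics [13]. The comparison in hindsight is in the spirit of adaptive gradient methods [14]. The criteria in Corollaries 1 and 2 belong to the theory of optimal design [15].

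Section 2 treats finite-power disturbances, and Section 3 treats white and fractional noise. Section 4 gives two closed-form examples, and Section 5 concludes.

*Notations.* For vectors and matrices, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean (Frobenius) inner product and norm, and $\|F\|_t^2=\int_0^t|F(s)|^2ds$. The unit vectors are $\mathbf e_i$, and $\mathbf 1_S$ is the indicator vector of $S$. Inequalities are entrywise for vectors and in the semidefinite order for symmetric matrices. The letter $C$ denotes positive constants that may change from line to line. They may depend on the system, the graph, the initial data and the disturbance, but not on $t$ or on the small parameters $\varepsilon,\sigma$.

## 2. Adaptive consensus under finite-power disturbances

This section sets up the closed loop and proves three lemmas. It then treats disturbances without and with a covariance.

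### 2.1. Problem description for finite-power cases

Consider $N\ge2$ agents on a fixed connected undirected graph,
$$\dot x_i=Ax_i+B(u_i+d_i),\tag{1}$$
where $(A,B)$ is stabilizable, $B$ has full column rank, and the $d_i$ are locally square integrable. Given $Q>0$ and $\gamma>0$, stabilizability provides $P>0$ with
$$PA+A^TP-\gamma PBB^TP+2Q\le0 .\tag{2}$$
Put $K=B^TP$, and let $N_i$ be the set of neighbors of $i$. The protocol and the cost of [1] are
$$\begin{aligned}
u_i&=K\sum_{k\in N_i}w_{ik}(x_k-x_i),\qquad \dot w_{ik}=|K(x_k-x_i)|^2,\\
J(t)&=\frac1N\sum_{i,k=1}^N\int_0^t(x_k-x_i)^TQ(x_k-x_i)\,ds ,
\end{aligned}\tag{3}$$
with $w_{ik}(0)=w_{ki}(0)>0$. Each edge $e$ thus carries one weight $w_e$, and $w=(w_e)$.

Let the columns of $U\in\mathbb R^{N\times(N-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. For an edge $e=\{i,k\}$ and a weight vector $c$, define
$$b_e=U^T(\mathbf e_i-\mathbf e_k),\qquad L_c=\sum_ec_eb_eb_e^T,\qquad \mathcal W=\{c\ge0:\ L_c>0\}.$$
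The matrix $L_c$ is the Laplacian with its consensus mode removed. Set
$$X=[x_1,\dots,x_N]U,\qquad D=[d_1,\dots,d_N]U,\qquad Y=KX,\qquad M=B^TPB>0 .$$
The closed loop becomes
$$\dot X=AX+B(D-YL_w),\qquad \dot w_e=|Yb_e|^2,\qquad J(t)=2\|Q^{1/2}X\|_t^2 ,\tag{4}$$
and hence
$$M^{-1}\dot Y=D-YL_w+M^{-1}KAX.\tag{5}$$
The equation for $X$ is linear once $w$ is given, so a solution can be continued as long as $w$ stays bounded.

A nonempty proper set $S$ of agents defines a *cut* $\partial S$, the set of edges with exactly one end in $S$. Put $v_S=U^T\mathbf 1_S$. Then $b_e^Tv_S$ equals $\pm1$ on $\partial S$ and $0$ elsewhere. Also $Dv_S=\sum_{i\in S}(d_i-\bar d)$, where $\bar d$ is the average disturbance. A set of edges that meets every cut forms a connected spanning subgraph, so
$$\lambda_{\min}(L_c)\ge C^{-1}\min_S\max_{e\in\partial S}c_e\qquad(c\ge0).\tag{6}$$

**Definition 1.**

- The disturbance $D$ is *regular* if for every $\varepsilon>0$ there is a bounded Lipschitz signal $D_\varepsilon$ with $\limsup_{t\to\infty}t^{-1/2}\|D-D_\varepsilon\|_t\le\varepsilon$.
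- It *excites every cut* if $\liminf_{t\to\infty}t^{-1}\|Dv_S\|_t^2>0$ for every nonempty proper $S$.
- It *has covariance* $\Sigma$ if $t^{-1}\int_0^tD^TD\,ds\to\Sigma$.

Truncation and smoothing show that bounded uniformly continuous signals and square integrable periodic signals are regular. By the ergodic theorem, almost every path of a mean-square continuous stationary ergodic process is regular and has a covariance. If the $d_i$ are uncorrelated in time average, one agent with positive disturbance power suffices to excite every cut.

To produce inputs that cancel $D$, a network with constant weights $c\in\mathcal W$ needs the errors $Y=DL_c^{-1}$. Its accumulated weighted disagreement is
$$\Phi_t(c)=\int_0^t\sum_ec_e|DL_c^{-1}b_e|^2ds=\|DL_c^{-1/2}\|_t^2 .$$
The design problem is to minimize $\Phi_t(c)$ under a bound on $|c|$. By homogeneity, the infimum under $|c|\le r$ is $\Phi_t^*/r$, where
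$$\Phi_t^*=\inf_{c\in\mathcal W}|c|\,\Phi_t(c).$$
This number depends only on the graph and on the disturbance up to time $t$.

**Remark 1.** An unmatched disturbance $f_i$, entering as $\dot x_i=Ax_i+Bu_i+f_i$, acts on the weights like a matched one. Let $\Pi=I-BM^{-1}K$, and let $\dot z_i=\Pi(Az_i+f_i)$ with $z_i(0)=0$. Then $Kz_i=0$, and $x_i-z_i$ obeys (1) and the protocol in (3) with $d_i=M^{-1}K(Az_i+f_i)$. The conclusions below about weights therefore apply whenever this $d_i$ meets their hypotheses. The conclusions about states then refer to $x_i-z_i$.

### 2.2. Weights and performance for finite-power cases

The first lemma shows that $Y$ controls the whole relative state. With $\Pi$ as in Remark 1, define the filter
$$(\mathcal FY)(t)=BM^{-1}Y(t)+\int_0^te^{\Pi A(t-s)}\Pi ABM^{-1}Y(s)\,ds .$$

**Lemma 1.** *(a) The matrix $e^{\Pi At}\Pi$ decays exponentially, and*
$$X=\mathcal FY+e^{\Pi At}\Pi X(0),\qquad \|X\|_t^2\le C(1+|w(t)|).\tag{7}$$
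*(b) Let $\alpha,\nu>0$, and let $L_{w(t)}\ge C^{-1}t^\alpha I$ for large $t$. Suppose that $Y=\hat Y+\Delta$, where*
$$M^{-1}\dot\Delta=-\Delta L_w+M^{-1}KAX+R,\qquad|\hat Y|+t^{-\alpha}|R|=O(t^{-\nu}).$$
*Then $|X(t)|=O(t^{-\nu})$.*

**Proof.** (a) Put $Z=\Pi X$, so that $X=BM^{-1}Y+Z$. Since $\Pi B=0$,
$$\dot Z=\Pi AZ+\Pi ABM^{-1}Y .$$
The range of $\Pi$ is $\ker K$. For $z\in\ker K$ one has $z^TPB=0$, so (2) gives
$$2z^TP\Pi Az=z^T(PA+A^TP)z\le-2z^TQz .$$
This proves the decay and the first formula in (7). The second follows because connectivity gives $\|Y\|_t^2\le C\sum_e\|Yb_e\|_t^2\le C|w(t)|$.

(b) Let $a=|M^{-1/2}\Delta|$ and $\zeta=|P^{1/2}Z|$. For one constant $C\ge1$ and almost all large $t$,
$$\dot a\le-C^{-1}t^\alpha a+C\zeta+Ct^{\alpha-\nu},\qquad \dot\zeta\le-C^{-1}\zeta+Ca+Ct^{-\nu}.$$
For every $\Lambda\ge2C^2$, the pair $(\Lambda t^{-\nu},4C^2\Lambda t^{-\nu})$ is a supersolution of this cooperative system on $[t_0,\infty)$, with $t_0$ independent of $\Lambda$. Choose $\Lambda$ so that the pair dominates $(a,\zeta)$ at $t_0$. The comparison principle gives the claim. $\square$

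The next lemma is the main tool. It says that the adaptive weights follow any power-law schedule that is asymptotically consistent with the errors it would produce.

**Lemma 2.** *Let $\alpha>0$, $w^*\ge0$ and $c(t)=t^\alpha w^*$. Let $\hat Y$ be locally square integrable on $[0,\infty)$, with*
$$\|\hat Yb_e\|_t^2=t^\alpha w_e^*+o(t^\alpha)\quad\text{for every edge } e.\tag{8}$$
*Suppose that, on the interval of existence of the solution,*
$$\int_0^t\langle Y-\hat Y,\;YL_w-\hat YL_c\rangle\,ds\le C|w(t)|+h(t),\tag{9}$$
*where $h$ is locally bounded on $[0,\infty)$ and $h(t)=o(t^{2\alpha})$. Then the solution is global and $t^{-\alpha}w(t)\to w^*$. If $w^*\in\mathcal W$, then also $\|Y-\hat Y\|_t^2=o(t^\alpha)$.*

**Proof.** For vectors $y,\hat y$ there is the identity
$$2\langle y-\hat y,\,w_ey-c_e\hat y\rangle=(w_e+c_e)|y-\hat y|^2+(w_e-c_e)(|y|^2-|\hat y|^2).\tag{10}$$
Take $y=Yb_e$ and $\hat y=\hat Yb_e$, and put $m_e(t)=\|\hat Yb_e\|_t^2-c_e(t)$. Then $|y|^2-|\hat y|^2=\dot w_e-\dot c_e-\dot m_e$. Summing (10) over the edges, integrating and using (9) gives
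$$\tfrac12|w(t)-c(t)|^2+\int_0^t\sum_ec_e|(Y-\hat Y)b_e|^2ds\le C+C|w(t)|+2h(t)+\int_0^t\langle w-c,\dot m\rangle\,ds .\tag{11}$$
All $w_e$ and $c_e$ are nonnegative and nondecreasing, and $m(0)=0$. Integration by parts therefore bounds the last integral by
$$2\sup_{s\le t}|m(s)|\sum_e\big(w_e(t)+c_e(t)\big).$$
The left side of (11) is quadratic in $w(t)$ and the right side is at most linear. Hence $w$ is bounded on bounded intervals, and the solution is global.

By (8), $\sup_{s\le t}|m(s)|=o(t^\alpha)$, so the right side of (11) is at most $o(t^\alpha)(|w(t)|+t^\alpha)$. This gives first $|w(t)|=O(t^\alpha)$, and then that the left side is $o(t^{2\alpha})$. In particular $t^{-\alpha}w(t)\to w^*$.

If $L_{w^*}>0$, it also follows that $E(t)=\int_0^ts^\alpha|Y-\hat Y|^2ds=o(t^{2\alpha})$. Integration by parts gives $\int_1^ts^{-\alpha}dE(s)=o(t^\alpha)$, which is the last claim. $\square$

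The third lemma shows that the inputs come to cancel a regular disturbance.

**Lemma 3.** *If $D$ is regular, then the solution is global and*
$$|w(t)|=O(t^{1/3}),\qquad\|X\|_t=O(t^{1/6}),\qquad\|YL_w-D\|_t=o(t^{1/2}).$$

**Proof.** Let $a=|M^{-1/2}Y|$. Since $\langle Y,YL_w\rangle=\langle w,\dot w\rangle$, equation (5) gives
$$\tfrac12\tfrac{d}{dt}\big(a^2+|w|^2\big)=\langle Y,\,D+M^{-1}KAX\rangle .\tag{12}$$
By (7), $|w|^2\le C(1+|w|+|w|^{1/2}\|D\|_t)$. Regularity implies $\|D\|_t=O(t^{1/2})$. Global existence and the first two bounds follow.

Fix $\varepsilon>0$ and put $R=D-D_\varepsilon+M^{-1}KAX$. Then $\|R\|_t\le2\varepsilon t^{1/2}$ for large $t$. Since $|w|$ is nondecreasing, (12) gives $\frac d{dt}a^3\le3a|Y|(|D_\varepsilon|+|R|)$. For large $t$, the maximum $\bar a(t)=\max_{s\le t}a(s)$ therefore satisfies
$$\bar a^3\le C_\varepsilon t^{1/3}+C\varepsilon t^{2/3}\bar a .$$
As $\varepsilon$ is arbitrary, $\bar a^2=o(t^{2/3})$. Consequently $\int_0^t|Y|^4ds\le C\bar a^2\|Y\|_t^2=o(t)$.

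Next take the inner product of (5) with $\dot Y$, and use
$$\langle YL_w,\dot Y\rangle=\tfrac12\tfrac d{dt}\sum_ew_e|Yb_e|^2-\tfrac12\sum_e|Yb_e|^4 .$$
This gives
$$\|M^{-1/2}\dot Y\|_t^2\le o(t)+\int_0^t\langle D_\varepsilon,\dot Y\rangle\,ds+\|R\|_t\|\dot Y\|_t .$$
After integration by parts, the integral is at most $C_\varepsilon(\bar a+t^{1/2}\|Y\|_t)=O(t^{2/3})$. Hence $\limsup t^{-1/2}\|\dot Y\|_t\le C\varepsilon$ for every $\varepsilon$. The last claim now follows from (5). $\square$

The first theorem requires no stationarity, and the constants in (13) are the same for all graphs and all agent dynamics.

**Theorem 1.** *Let $D$ be regular and excite every cut. Then, for all initial data, $|w(t)|$, $\lambda_{\min}(L_{w(t)})$ and $J(t)$ are of exact order $t^{1/3}$, and*
$$\big(\tfrac14-o(1)\big)|w(t)|^3\;\le\;\Phi_t^*\;\le\;|w(t)|\,\Phi_t(w(t))\;\le\;\big(\tfrac13+o(1)\big)|w(t)|^3 .\tag{13}$$
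*In particular,*
$$\Phi_t(w(t))\le\big(\tfrac43+o(1)\big)\inf\{\Phi_t(c):\ c\in\mathcal W,\ |c|\le|w(t)|\}.$$
*If $D$ is also bounded, then $x_i-x_k=O(t^{-1/3})$ for all $i,k$, and the inputs are bounded.*

**Proof.** Put $\phi_e=w_eYb_e$ and $F=YL_w=\sum_e\phi_eb_e^T$. The adaptive law gives two exact identities:
$$\|\phi_e\|_t^2=\tfrac13\big(w_e(t)^3-w_e(0)^3\big),\qquad\int_0^t\langle F,Y\rangle\,ds=\tfrac12\big(|w(t)|^2-|w(0)|^2\big).\tag{14}$$

For each cut, $Fv_S=\sum_{e\in\partial S}\pm\phi_e$. Lemma 3 and the excitation hypothesis give $\|Fv_S\|_t\ge C^{-1}t^{1/2}$ for large $t$. By (14), each cut then contains an edge of weight at least $C^{-1}t^{1/3}$. Thus (6) gives $L_{w(t)}\ge C^{-1}t^{1/3}I$. Together with Lemma 3 and $J(t)\ge C^{-1}\sum_e(w_e(t)-w_e(0))$, this proves the three orders of growth.

For the upper bound in (13), fix $t$ and let $c=w(t)$. For $s\le t$ put $V(s)=F(s)L_c^{-1}$. The Cauchy–Schwarz inequality gives Thomson's principle:
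$$|FL_c^{-1/2}|^2=\sum_e\langle\phi_e,Vb_e\rangle\le\Big(\sum_e|\phi_e|^2/c_e\Big)^{1/2}|FL_c^{-1/2}| .$$
By (14), $\|FL_c^{-1/2}\|_t^2\le|w(t)|^2/3$. Lemma 3 and the lower bound on $L_c$ give $\|(D-F)L_c^{-1/2}\|_t=o(t^{1/3})$. Hence $\Phi_t(w(t))\le(\frac13+o(1))|w(t)|^2$.

For the lower bound, (14) and Lemma 3 give $\int_0^t\langle D,Y\rangle ds=(\frac12+o(1))|w(t)|^2$. For every $c\in\mathcal W$,
$$\Big(\int_0^t\langle D,Y\rangle\,ds\Big)^2\le\Phi_t(c)\sum_ec_e\|Yb_e\|_t^2\le\Phi_t(c)\,|c|\,|w(t)| .$$
Taking the infimum over $c$ completes (13).

If $D$ is bounded, apply Lemma 1(b) with $\hat Y=0$, $R=D$ and $\alpha=\nu=1/3$. Then $|X|=O(t^{-1/3})$ and $|u_i|\le C|w||X|=O(1)$. $\square$

When the disturbance has a covariance $\Sigma$, the factor $4/3$ disappears. For $c\ge0$ define
$$\Phi(c)=\sup_{V\in\mathbb R^{(N-1)\times(N-1)}}\Big\{2\langle\Sigma^{1/2},V\rangle-\sum_ec_e|Vb_e|^2\Big\}.$$
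On $\mathcal W$ this equals $\operatorname{tr}(\Sigma L_c^{-1})=\lim t^{-1}\Phi_t(c)$. The supremum extends that expression to weights with disconnected support.

**Theorem 2.** *Let $D$ be regular and have covariance $\Sigma$. The function $\Phi(c)+|c|^2/6$ has a unique minimizer $w^*$ on $\{c\ge0\}$, and $w^*$ is the unique minimizer of $\Phi$ on $\{c\ge0:|c|\le|w^*|\}$. For all initial data,*
$$\lim_{t\to\infty}t^{-1/3}w(t)=w^* .$$
*If $D$ also excites every cut, then $w^*\in\mathcal W$. If moreover $Q^{1/2}\mathcal FD$ has covariance $\Sigma_Q$, then*
$$\lim_{t\to\infty}t^{-1/3}J(t)=6\operatorname{tr}\big(\Sigma_QL_{w^*}^{-2}\big).$$

**Proof.** *The limit shape.* The function $\frac34\sum_e|Vb_e|^4-\langle\Sigma^{1/2},V\rangle$ is strictly convex and coercive, since the $b_e$ span $\mathbb R^{N-1}$. Let $V^*$ be its minimizer, and define $w^*$ by the first formula below. The second formula is the stationarity condition:
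$$w_e^*=3|V^*b_e|^2,\qquad V^*L_{w^*}=\Sigma^{1/2}.\tag{15}$$
Hence $\langle\Sigma^{1/2},V^*\rangle=|w^*|^2/3$, and $V^*$ attains the supremum defining $\Phi(w^*)$. Testing with $V^*$ gives, for all $c\ge0$,
$$\Phi(c)+\tfrac16|c|^2\ge\tfrac12|w^*|^2+\tfrac16|c-w^*|^2 ,$$
with equality at $c=w^*$. Both minimality statements follow.

*Convergence.* Let $\Theta$ be the orthogonal projection onto the range of $\Sigma$. Replacing $V^*$ by $\Theta V^*$ does not increase the function it minimizes, so $\Theta V^*=V^*$. With $+$ denoting the pseudoinverse, set
$$\hat Y(t)=t^{-1/3}D(t)(\Sigma^{1/2})^+V^*\quad(t\ge1),\qquad\hat Y(t)=0\quad(t<1).$$
The time average of $|D(\Sigma^{1/2})^+V^*b_e|^2$ tends to $|V^*b_e|^2=w_e^*/3$. Integration by parts gives (8) with $\alpha=1/3$.

For $t\ge1$, (15) gives $\hat YL_{c(t)}=D\Theta$, where $c(t)=t^{1/3}w^*$. Moreover $\|D-D\Theta\|_t=o(t^{1/2})$. By Lemma 3, the integral in (9) is at most
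$$\|Y-\hat Y\|_t\,\|YL_w-\hat YL_c\|_t=O(t^{1/6})\,o(t^{1/2})=o(t^{2/3}).$$
Lemma 2 now gives $t^{-1/3}w(t)\to w^*$.

*The cost.* If every cut is excited, then $\Sigma^{1/2}v_S\ne0$, so $L_{w^*}v_S\ne0$ by (15). Thus every cut carries positive weight, and $w^*\in\mathcal W$ by (6). The argument above then also applies to $\hat Y=t^{-1/3}DL_{w^*}^{-1}$ for $t\ge1$, and Lemma 2 gives $\|Y-\hat Y\|_t=o(t^{1/6})$.

For $1\le s\le t$ one has $|s^{-1/3}-t^{-1/3}|\le(t-s)s^{-4/3}$, and $s^{-4/3}D(s)$ is square integrable on $[1,\infty)$. Therefore $\mathcal F\hat Y-t^{-1/3}(\mathcal FD)L_{w^*}^{-1}$ is square integrable on $[1,\infty)$. By (7),
$$J(t)=2\int_1^ts^{-2/3}\big|Q^{1/2}(\mathcal FD)L_{w^*}^{-1}\big|^2ds+o(t^{1/3}).$$
One more integration by parts gives the limit. $\square$

The limit $w^*$ depends only on the graph and on $\Sigma$. The covariance $\Sigma_Q$ exists, for example, when $D$ is periodic or is a typical path of a stationary ergodic process of finite variance.

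Theorem 2 can be related to the cost of [1] itself. Freeze the weights at $c\ge0$ and remove the disturbance. Let $\mathcal J(c)\in(0,\infty]$ be the sum of the costs $J(\infty)$ over the responses to a unit impulse in each input channel of each agent. This is the squared $H_2$ norm associated with the all-pairs cost.

**Corollary 1.** *Let $D$ be regular. Suppose that the time average of $d_i^Td_k$ tends to $0$ for $i\ne k$, and to a common value $\varsigma>0$ for $i=k$. Then $w(t)/|w(t)|$ converges to the unique minimizer of the total effective resistance $N\operatorname{tr}L_c^{-1}$ on $\{c\in\mathcal W:|c|\le1\}$, and*
$$\lim_{t\to\infty}\frac{\mathcal J(w(t))}{\inf\{\mathcal J(c):\ c\ge0,\ |c|\le|w(t)|\}}=1 .$$

**Proof.** Here $\Sigma=\varsigma I$, so the first claim follows from Theorem 2. Diagonalizing $L_c$ gives
$$\mathcal J(c)=2\sum_j\varphi(\lambda_j(L_c)),\qquad\varphi(\lambda)=\int_0^\infty|Q^{1/2}e^{(A-\lambda BK)t}B|^2dt .$$
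The function $\varphi$ has a positive lower bound on bounded sets.

For large $\lambda$, the matrix $A-\lambda BK$ is Hurwitz by (2). Put $x=e^{(A-\lambda BK)t}B$ and $y=Kx$. Then $x=\mathcal Fy$, and $\dot y=-\lambda My+KAx$ with $y(0)=M$. Hence
$$\|y-e^{-\lambda Mt}M\|_{L^r}\le C\lambda^{-1}\|y\|_{L^r}\qquad(r=1,2).$$
Thus $\|y\|_{L^1}=O(\lambda^{-1})$, and so $\|x-Be^{-\lambda Mt}\|_{L^2}=O(\lambda^{-1})$. Therefore
$$\lambda\varphi(\lambda)\to\kappa_Q=\int_0^\infty|Q^{1/2}Be^{-Mt}|^2dt>0 .$$

It follows that $\mathcal J(w(t))\sim2\kappa_Qt^{-1/3}\operatorname{tr}L_{w^*}^{-1}$, which tends to zero. So $\lambda_{\min}(L_c)\to\infty$ uniformly over all $c$ with $\mathcal J(c)\le\mathcal J(w(t))$. If such a $c$ satisfies $|c|\le|w(t)|$, then
$$\mathcal J(c)\ge(2\kappa_Q-o(1))\operatorname{tr}L_c^{-1}\ge(2\kappa_Q-o(1))\frac{|w^*|}{|w(t)|}\operatorname{tr}L_{w^*}^{-1}.$$
The right side is asymptotic to $\mathcal J(w(t))$. $\square$

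In practice the weights are kept bounded by a leakage term [17]:
$$\dot w_e=-\sigma w_e+|Yb_e|^2,\qquad\sigma>0.\tag{16}$$
A small leakage selects nearly the same design. The boundedness and uniformity hypotheses below hold, for instance, for finite sums of sinusoids.

**Theorem 3.** *Let $D$ be bounded and uniformly continuous, and let it excite every cut. Suppose that $T^{-1}\int_t^{t+T}D^TD\,ds\to\Sigma$ as $T\to\infty$, uniformly in $t$. Under (16), $X$ and $w$ are bounded for all small $\sigma$. With $w^*$ as in Theorem 2,*
$$\lim_{\sigma\to0}\ \limsup_{t\to\infty}\big|(3\sigma)^{1/3}w(t)-w^*\big|=0 .$$

**Proof.** The weights remain positive. The solution is global because $\frac d{dt}(|P^{1/2}X|^2+|w|^2)\le C|X|^2+C$.

Put $\rho=(3\sigma)^{-1/3}$ and $c=\rho w^*$, so that $L_c\ge C^{-1}\rho I$. Let $\hat X$ solve the first equation of (4) with the constant weights $c$ and $\hat X(0)=0$. Put $\hat Y=K\hat X$ and $\hat F=\hat YL_c$. For large $\rho$, (2) gives
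$$\tfrac d{dt}|P^{1/2}\hat X|^2\le-2|Q^{1/2}\hat X|^2+C/\rho ,$$
so $|\hat X|\le C\rho^{-1/2}$. Moreover
$$\dot{\hat F}=-\rho M\big(\hat F-D-M^{-1}KA\hat X\big)L_{w^*} .$$
The operator $F\mapsto MFL_{w^*}$ is positive definite and $D$ is uniformly continuous. Hence $|\hat F|\le C$ and $|\hat Y|\le C/\rho$, and $\limsup_t|\hat F-D|\to0$ as $\sigma\to0$.

Define $m$ by $m(0)=0$ and $\dot m_e=-\sigma m_e+|\hat Yb_e|^2-\sigma c_e$. By (15), the forcing term is
$$|\hat Yb_e|^2-\sigma c_e=3\sigma\rho\;b_e^TL_{w^*}^{-1}(\hat F^T\hat F-\Sigma)L_{w^*}^{-1}b_e .$$
The uniform convergence of the window averages therefore gives $\limsup_t|m(t)|=o(\rho)$ as $\sigma\to0$.

Let $\Delta=X-\hat X$, $v=w-c-m$ and $\delta_e=|Yb_e|^2-|\hat Yb_e|^2$. Then $\dot v_e=-\sigma v_e+\delta_e$. By (2) and (10), the function $W=|P^{1/2}\Delta|^2+\frac12|v|^2$ satisfies
$$\dot W\le-2|Q^{1/2}\Delta|^2-\sigma|v|^2-(C^{-1}\rho-\gamma)|K\Delta|^2-\sum_em_e\delta_e .$$
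The last sum is at most $C|m|(|K\Delta|^2+|K\Delta|/\rho)$ in absolute value. For small $\sigma$ and large $t$, completing the square gives
$$\dot W\le-2\sigma W+C\rho^{-3}|m|^2=-2\sigma W+3C\sigma|m|^2 .$$
Thus $\limsup_tW\le C\limsup_t|m|^2=o(\rho^2)$, which proves both claims. $\square$

## 3. Adaptive consensus under white and fractional noise

White noise has infinite power, and the inputs cannot track it at any finite gain. This section shows that Lemma 2 still determines the weights and the cost.

### 3.1. Problem description for noisy cases

Keep the protocol (3), and replace (1) by
$$dx_i=(Ax_i+Bu_i)\,dt+B\,d\xi_i .\tag{17}$$
The entries of $\xi_1,\dots,\xi_N$ are fixed linear combinations of finitely many independent standard two-sided fractional Brownian motions, with a common Hurst index $H\in(0,1)$. The case $H=\frac12$ is white noise. The noises of different agents may be correlated and of different intensities.

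Put $\Xi=[\xi_1,\dots,\xi_N]U$. The noise *excites every cut* if $\mathbb E|\Xi(1)v_S|^2>0$ for every nonempty proper $S$. Equation (17) is solved path by path, since $x_i-B\xi_i$ obeys an ordinary differential equation. The proofs of Lemmas 1 and 2 remain valid because $\Pi B=0$.

The following standard facts about a standard fractional Brownian motion $\beta$ are used (see [16, 18]).

- **(F1)** The process is Gaussian and $H$-self-similar, with stationary increments. For $H'<H$, its $H'$-Hölder seminorm on a bounded interval has finite moments of all orders.
- **(F2)** For $C^1$ functions $f,g$ on disjoint compact intervals, the covariance of $\int f\,d\beta$ and $\int g\,d\beta$ is $H(2H-1)\iint f(u)g(v)|u-v|^{2H-2}du\,dv$.
- **(F3)** For $a>0$, the process $\int_0^\infty ae^{-ar}(\beta(t)-\beta(t-r))\,dr$ is a stationary solution of $dy=-ay\,dt+d\beta$. Its variance is $H\Gamma(2H)a^{-2H}$.

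For $c\in\mathcal W$, the operator $\mathcal A_cY=MYL_c$ is symmetric and positive definite. The stationary process
$$Y_c(t)=\int_0^\infty\mathcal A_ce^{-r\mathcal A_c}\big[M(\Xi(t)-\Xi(t-r))\big]dr$$
solves $M^{-1}dY_c=-Y_cL_c\,dt+d\Xi$. Define $\psi_e(c)=\mathbb E|Y_c(0)b_e|^2$. The map $\psi$ is continuous on $\mathcal W$. Applying (F3) in an orthonormal eigenbasis of $\mathcal A_c$ gives
$$|\psi(c)|\le C\lambda_{\min}(L_c)^{-2H}.\tag{18}$$

### 3.2. Weights and performance for noisy cases

**Theorem 4.** *Let the noise in (17) excite every cut, and put $\alpha=1/(1+2H)$. The equation*
$$\alpha w^*=\psi(w^*)\tag{19}$$
*has exactly one solution in $\mathcal W$. Almost surely, for all initial data, the closed-loop solution is global and*
$$\lim_{t\to\infty}t^{-\alpha}w(t)=w^*,\qquad\lim_{t\to\infty}t^{-\alpha}J(t)=\frac2\alpha\,\mathbb E\big|Q^{1/2}BM^{-1}Y_{w^*}(0)\big|^2 .$$
*Moreover, almost surely $x_i-x_k=O(t^{-\nu})$ for all $i,k$ and every $\nu<\alpha H$.*

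**Proof.** *Step 1: existence of $w^*$.* Let $0<\varepsilon\le1$. By (18), the continuous map $c\mapsto\varepsilon\mathbf 1+\psi(c)/\alpha$ sends $\{c\ge\varepsilon\mathbf 1\}$ into a bounded subset of itself. Brouwer's theorem gives a fixed point $c$. It satisfies $\psi_e(c)\le c_e$, and hence $\mathbb E|Y_c(0)|^2\le C|c|$.

For each cut and each $\tau>0$,
$$\Xi(\tau)v_S=M^{-1}\big(Y_c(\tau)-Y_c(0)\big)v_S+\int_0^\tau\sum_{e\in\partial S}\pm c_eY_cb_e\,ds .$$
Taking root mean squares and using the excitation hypothesis gives
$$\tau^H\le C|c|^{1/2}+C\tau\max_{e\in\partial S}c_e^{3/2}.$$
Choose $\tau$ with $\tau^H=2C|c|^{1/2}$. Then (6) gives
$$\lambda_{\min}(L_c)\ge C^{-1}|c|^{-(1-H)/(3H)} .$$
By (18), $|c|\le C+C|c|^{2(1-H)/3}$. The exponent is less than $1$, so $|c|\le C$ and $\lambda_{\min}(L_c)\ge C^{-1}$, uniformly in $\varepsilon$. Any limit point as $\varepsilon\to0$ lies in $\mathcal W$ and solves (19).

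From now on, $w^*$ is any solution of (19) in $\mathcal W$. Uniqueness will follow because each such solution is shown to be the limit of $t^{-\alpha}w(t)$.

*Step 2: a linear reference process.* Let $c(t)=t^\alpha w^*$, and let
$$M^{-1}d\hat Y=-\hat YL_{c(t)}\,dt+d\Xi,\qquad\hat Y(0)=0 .$$
Diagonalize $\mathcal A_{w^*}$. The entries of $\hat Y$ are then fixed linear combinations of finitely many processes
$$\eta(t)=\int_0^tk_t(s)\,d\beta(s),\qquad k_t(s)=\exp\Big(-a\,\frac{t^{1+\alpha}-s^{1+\alpha}}{1+\alpha}\Big)\le e^{-at^\alpha(t-s)/2}.$$
Here $a>0$ is an eigenvalue of $\mathcal A_{w^*}$, and $\beta$ is one of the driving motions. Integration by parts gives
$$\eta(t)=k_t(0)\beta(t)+\int_0^tas^\alpha k_t(s)\big(\beta(t)-\beta(s)\big)\,ds .\tag{20}$$

Substitute $s=t-rt^{-\alpha}$ in all these integrals. The process $r\mapsto t^{\alpha H}(\beta(t)-\beta(t-rt^{-\alpha}))$ is again a standard fractional Brownian motion. The new kernel converges to $ae^{-ar}$ and is dominated by $ae^{-ar/2}$, while the boundary term is exponentially small in mean square. Hence
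$$\text{the covariance of }t^{\alpha H}\hat Y(t)\text{ converges to that of }Y_{w^*}(0).\tag{21}$$

Let $\chi(t,s)$ be the norm of the cross-covariance of $\hat Y(t)$ and $\hat Y(s)$. For $1\le s\le t$,
$$\chi(t,s)\le C(ts)^{-\alpha H},\qquad\text{and}\qquad\chi(t,s)\le Ct^{-\alpha H}s^{-\alpha}\ \text{ if }s\le t-2t^{-\alpha/2}.\tag{22}$$
The first bound follows from (21). For the second, put $\ell=t^{-\alpha/2}$ and write
$$\eta(t)=k_t(t-\ell)\,\eta(t-\ell)+\int_{t-\ell}^tk_t\,d\beta .$$
The first term has root mean square at most $Ce^{-at^{\alpha/2}/2}$. The kernels satisfy $\int_0^tk_t\le Ct^{-\alpha}$. So, by (F2), the covariance of the second term with any entry of $\hat Y(s)$ is at most $C\ell^{2H-2}t^{-\alpha}s^{-\alpha}=Ct^{-\alpha H}s^{-\alpha}$ in absolute value.

*Step 3: a strong law.* Fix a linear map $\Lambda$, and put $I(T)=\int_1^T|\Lambda(\hat Y)|^2dt$. Since $2\alpha H=1-\alpha$, (21) gives
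$$T^{-\alpha}\,\mathbb EI(T)\to\alpha^{-1}\mathbb E|\Lambda(Y_{w^*}(0))|^2 .$$
The Gaussian fourth-moment formula and (22) give
$$\operatorname{Var}I(T)\le C\int_1^Tt^{\alpha-1}\int_1^ts^{-2\alpha}\,ds\,dt+C\int_1^Tt^{2\alpha-2}\,dt=O(T^{2\alpha-\delta})$$
for some $\delta>0$, because $\alpha>1/3$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along $T_j=j^{2/\delta}$. Since $I$ is nondecreasing and $T_{j+1}/T_j\to1$, almost surely
$$T^{-\alpha}I(T)\to\alpha^{-1}\mathbb E|\Lambda(Y_{w^*}(0))|^2 .\tag{23}$$
With $\Lambda(Y)=Yb_e$, equations (19) and (23) give (8).

*Step 4: the weights.* The noise cancels in $\Delta=Y-\hat Y$:
$$M^{-1}\dot\Delta=-(YL_w-\hat YL_c)+M^{-1}KAX .\tag{24}$$
Take the inner product with $\Delta$ and use (7). The integral in (9) is then at most
$$C+C\|\Delta\|_t\|X\|_t\le C\big(1+|w(t)|+\|\hat Y\|_t^2\big),$$
and $\|\hat Y\|_t^2=O(t^\alpha)$. Lemma 2 gives global existence, $t^{-\alpha}w(t)\to w^*$ and $\|\Delta\|_t^2=o(t^\alpha)$. The exceptional null set does not depend on the initial data.

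*Step 5: the cost.* Put $\hat Z=\mathcal F\hat Y-BM^{-1}\hat Y$. By Lemma 1(a) and (22), for $t\ge1$,
$$\mathbb E|\hat Z(t)|^2\le C\int_0^t\!\!\int_0^te^{-(2t-r-s)/C}\chi(r,s)\,dr\,ds\le Ct^{\alpha-1}\big(t^{-\alpha/2}+t^{-\alpha(1-H)}\big).$$
Hence $\int_1^\infty t^{-\alpha}|\hat Z|^2dt<\infty$ almost surely, and Kronecker's lemma gives $\|\hat Z\|_t^2=o(t^\alpha)$. By (7) and Step 4, $\|X-BM^{-1}\hat Y\|_t^2=o(t^\alpha)$. The cost formula follows from (23) with $\Lambda(Y)=Q^{1/2}BM^{-1}Y$.

*Step 6: consensus.* Fix $0<H'<H$ and $\theta>0$. Apply (F1) and the Borel–Cantelli lemma on the intervals $[j,j+2]$. Almost surely there is a finite $C_\theta$ such that
$$|\beta(t)-\beta(s)|\le C_\theta\,t^\theta\big((t-s)^{H'}+(t-s)\big)\qquad(0\le s\le t,\ t\ge1).$$
Then (20) gives $\eta(t)=O(t^{\theta-\alpha H'})$. Hence $|\hat Y|=O(t^{-\nu})$ for every $\nu<\alpha H$. By (24), Lemma 1(b) applies with $R=\hat Y(L_c-L_w)$, and it gives the last claim. $\square$

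For independent identically distributed noises, (19) is again an optimality condition. On $\mathcal W$ define
$$\Psi_H(c)=\frac{\operatorname{tr}L_c^{1-2H}}{2H-1}\quad(H\ne\tfrac12),\qquad\Psi_{1/2}(c)=-\log\det L_c .$$

**Corollary 2.** *Let $\xi_1,\dots,\xi_N$ be independent and identically distributed, with $\Omega=\mathbb E\,\xi_1(1)\xi_1(1)^T\ne0$. Then $w(t)/|w(t)|$ converges almost surely to the unique minimizer of $\Psi_H$ on $\{c\in\mathcal W:|c|\le1\}$.*

*For $H=\frac12$, this vector maximizes $\sum_{\mathcal T}\prod_{e\in\mathcal T}c_e$ on that set, where $\mathcal T$ runs over the spanning trees. Moreover,*
$$(w_e^*)^2=\operatorname{tr}(M\Omega)\;\mathbb P(e\in\mathcal T)$$
*when $\mathcal T$ is drawn with probability proportional to $\prod_{e\in\mathcal T}w_e^*$.*

**Proof.** The noise excites every cut. Let $z_j$ be orthonormal eigenvectors of $L_c$, with eigenvalues $\lambda_j$. The processes $\Xi z_j$ are independent copies of $\xi_1$, so the vectors $Y_c(0)z_j$ are independent. Applying (F3) in an eigenbasis of $M$ gives
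$$\mathbb E|Y_c(0)z_j|^2=\kappa\lambda_j^{-2H},\qquad\kappa=H\Gamma(2H)\operatorname{tr}(M^{2-2H}\Omega).$$
Therefore
$$\psi_e(c)=\kappa\,b_e^TL_c^{-2H}b_e=-\kappa\,\partial\Psi_H/\partial c_e .$$

The function $\Psi_H$ is the trace of a convex function of $L_c$, so it is convex. By (19), $w^*$ is the unique minimizer of $\kappa\Psi_H(c)+\alpha|c|^2/2$. Hence it uniquely minimizes $\Psi_H$ under $|c|\le|w^*|$, and scaling gives the first claim.

For $H=\frac12$, the matrix-tree theorem gives $\det L_c=N\sum_{\mathcal T}\prod_{e\in\mathcal T}c_e$. Thus $c_e\,\partial\log\det L_c/\partial c_e=\mathbb P(e\in\mathcal T)$. Multiplying the $e$th equation of (19) by $2w_e^*$ gives the last formula. $\square$

**Remark 2.** In the isotropic cases of Corollaries 1 and 2, the roughness of the disturbance selects the design criterion. In the terminology of [15], white noise yields the D-optimal design and a finite-power disturbance yields the A-optimal design. Fractional noise yields other members of the same family. The limiting direction does not depend on $A$, $B$, $P$, $Q$ or the initial data.

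## 4. Illustrative examples

Both examples are evaluated in closed form.

### 4.1. Trees

On a tree, deleting an edge $e$ separates a set $S_e$ of $n_e$ agents, and $L_c^{-1}b_e=\pm v_{S_e}/c_e$. Under the hypotheses of Corollary 1, equation (15) gives
$$w_e(t)\sim\Big(3\varsigma\,\frac{n_e(N-n_e)}N\,t\Big)^{1/3}.$$
Each link thus acquires a weight determined by the number of pairs of agents it separates, although it measures only its own error.

Under independent identically distributed white noises, Corollary 2 gives instead $w_e(t)\sim(\operatorname{tr}(M\Omega)\,t)^{1/2}$ on every edge. For single integrators on a path, with $B=P=Q=\Omega=1$, one has $\operatorname{tr}L_{w^*}^{-1}=(N^2-1)/6$. Theorem 4 then gives, almost surely,
$$J(t)\sim\frac{N^2-1}3\sqrt t .$$

### 4.2. Two clusters joined by one link

Join two complete graphs on $k\ge2$ nodes by a single edge, so that $N=2k$. With weight $a$ inside the clusters and weight $b$ on the bridge, the total effective resistance is $k^2/b+6(k-1)/a$.

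Multiplied by $|c|$, this is at least $k^3$ for equal weights, and at most $7\sqrt2\,k^2$ for $(a,b)=(1,k)$. Under the hypotheses of Corollary 1, the limit shape does at least as well as the second choice. Asymptotically, equal weights of the same norm therefore have a cost $\mathcal J$ at least $N/20$ times that of the adaptive weights.

## 5. Conclusions

On a fixed connected undirected graph, and for the classes of matched disturbances treated here, the drift of the edge-based adaptive protocol can be described precisely. Regular disturbances that excite every cut lead to weights asymptotically within a factor $4/3$ of the best design in hindsight. Regular disturbances with a covariance lead to an exactly optimal shape. White and fractional noises that excite every cut lead to deterministic shapes with other growth exponents. Theorems 2 and 4 also give the leading term of the all-pairs cost without reference to the closed-loop trajectory.

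The results are asymptotic, and optimality refers to a Euclidean budget on the weights. It is not shown that the factor $4/3$ is sharp. Two further directions are noisy relative measurements and directed graphs, where the symmetry behind Lemma 2 is lost.
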